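\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{The memory cost of guaranteed interval-valued estimation\\
for linearly parameterized systems with Gaussian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, how the tightness of guaranteed recursive interval estimates depends on the memory of the estimator. The model has $n$ parameters and bounded noise. The intervals must be valid on every data record, and their size is assessed on independent standard Gaussian regressors. We prove that any such estimator with $M$ bits of memory can halve the prior intervals of only $O(Mt/n^2)$ parameters, in expectation, from $t\ge n$ samples. This holds even without noise. An explicit estimator attains the bound up to logarithms when the noise is small relative to the prior bounds. For memory between the orders $n\ln n$ and $n^2$, the optimal settling time is then $n^3/M$ up to logarithms, whereas a point-valued estimate needs only nearly linear memory and time. For parameters bounded by $R$ that drift by at most $\mu$ per step, with $0<\mu\le R$ and noise bound $\nu$, the optimal steady-state mean radius is $\min\{R,\ \nu+\mu n^{3/2}+\mu n^3/M\}$ up to powers of $\ell=\ln(nR/\mu)$, provided that $M$ exceeds a constant times $n\ell$. The lower bounds rest on a concentration inequality for Gaussian matrices in which a perturbation is measured by its rank on a random subspace.
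\end{abstract}

\section{Introduction}

A recursive identifier returns a value for the unknown parameter vector. A set-membership identifier returns a set that is certain to contain this vector whenever the noise respects known bounds \cite{MV91}. The exact set of consistent parameters becomes more complex with every sample, so practical methods propagate an ellipsoid \cite{FH82}, a parallelotope \cite{VZ96} or an interval \cite{Gut94,BNB22}. All of these methods store at least one $n\times n$ matrix, where $n$ is the number of parameters. Point-valued identification has a much cheaper option, the least mean squares (LMS) algorithm, which stores a single vector. It is natural to ask whether a guarantee can be obtained at that price.

The framework of Bako, Ndiaye and Blanco \cite{BNB22} makes this question concrete. They form an interval by bounding the error of a reference point-valued identifier, and they point out that many identifiers could play this role. Their problem statement asks for an update that uses only the current measurement and finitely many past intervals, and their main concern is the trade-off between complexity and tightness. Their solution is built on recursive least squares (RLS) and keeps its matrix. Could another reference identifier, or another method altogether, do without this matrix? If the answer is no, how much tightness can a given amount of memory buy?

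In this paper we answer both questions for white Gaussian regressors and large $n$. The estimators we consider are arbitrary, except that they retain $M$ bits between samples and that their intervals are valid on every data record. The results are the following.
\begin{itemize}
\item For a constant parameter in the inner half of the prior box, the expected number of intervals that have been halved at time $t\ge n$ is $O(Mt/n^2)$ (Theorem~\ref{thm:lower}). Thus $n^2$ bits are needed, up to a constant, to settle in $O(n)$ samples.
\item An explicit finite-precision estimator matches this bound up to logarithms when the noise is small relative to the prior box (Theorem~\ref{thm:upper}). The optimal settling time is then $n^3/M$, up to a factor $\ln^2 n$, for $M$ between the orders $n\ln n$ and $n^2$ (Corollary~\ref{cor:time}). With the memory of LMS, a guarantee takes nearly $n^2$ samples, although LMS itself is accurate after $O(n\ln n)$ samples.
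\item For drifting parameters the loss is permanent. With noise bound $\nu$, drift bound $\mu$ and prior bound $R\ge\mu>0$, the best steady-state mean radius is $\min\{R,\nu+\mu n^{3/2}+\mu n^3/M\}$, up to logarithms, once $M$ exceeds $n$ by a logarithmic factor (Theorem~\ref{thm:track}). In this sense about $n^{3/2}$ bits are as good as unlimited memory.
\end{itemize}
The difficulty is that the regressors are random and well conditioned, so the lower bound cannot choose them. We show that a typical record can be replaced, block by block, by a rank-deficient one that drives the estimator to the same state. The tool is Theorem~\ref{thm:correct}. A Gaussian matrix with $n$ columns can be moved into any set of measure $e^{-D}$ by a perturbation whose rank on a random subspace of dimension $n/16$ is $O(D/n)$ on average.

The closest earlier lower bounds come from learning theory. After Raz's theorem on parity learning \cite{Raz19}, Sharan, Sidford and Valiant \cite{SSV19} showed that Gaussian linear regression with subquadratic memory needs order $n\ln\ln(1/\epsilon)$ samples to reach a small error $\epsilon$. A recent preprint \cite{OAI26} raises this to $n\ln(1/\epsilon)$, which is the rate of the Kaczmarz algorithm \cite{SV09}. For point estimates, a small memory therefore costs only a logarithmic factor. Quadratic memory bounds are known for finding an approximate null vector from $n-1$ Gaussian samples \cite{DKS19}, and for rank problems under adversarial entrywise updates \cite{CW09}. They do not say what a longer random record can compensate for. To our knowledge, no trade-off between memory and samples was known for guaranteed estimation. The polynomial trade-off found here is caused entirely by the guarantee.

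Several of our ingredients are borrowed. The exchange of blocks is the rectangle argument of communication complexity \cite{KN97}. The proof of Theorem~\ref{thm:correct} modifies the stochastic control approach to Gaussian inequalities of F\"ollmer, Bou\'e--Dupuis and Lehec \cite{Fol85,BD98,Leh13}, and it freezes saturated directions in the spirit of Lovett and Meka \cite{LM15}. The estimator combines the Kaczmarz iteration, verification by an approximate inverse \cite{Kra69}, and the tight error bound of \cite{BNB22}.

\paragraph{Outline}
Section~\ref{sec:problem} defines the estimators and collects two facts on random projections. Section~\ref{sec:tool} proves the Gaussian inequality and applies it to machines with finite memory. Section~\ref{sec:main} gives the lower bound for constant parameters and the matching estimator. Section~\ref{sec:ltv} treats time-varying parameters, and Section~\ref{sec:conclusion} concludes.

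\paragraph{Notation}
We write $\|\cdot\|_p$ for vector norms, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the semidefinite order. The vectors $e_1,\dots,e_n$ form the canonical basis of $\R^n$, and $\Pi_H$ is the orthogonal projection onto a subspace $H$. A random subspace is \emph{uniform} if its dimension is fixed and its law is rotation invariant. The standard Gaussian measure on a space of matrices is $\gamma$. The interval of $\R^n$ with center $c$ and radius vector $r$ is $\mathscr I(c,r)$, and $\bar r=\frac1n\sum_i r_i$ is its mean radius. The symbols $c_0,C_0,C_1,\dots$ and $n_0$, as well as scalar factors $c$ and $C$, are positive absolute constants. The last two may change from line to line.

\section{Problem statement}\label{sec:problem}

The data are generated by
\begin{equation}\label{eq:system}
y(t)=x(t)^\top\theta^\circ(t)+v(t),\qquad t=1,2,\dots,
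\end{equation}
where the regressor $x(t)\in\R^n$ and the output $y(t)\in\R$ are observed.

\begin{assumption}\label{ass:bounds}
There are known numbers $R>0$, $\nu\ge0$ and $\mu\ge0$ such that, for all $t$,
\[
\|\theta^\circ(t)\|_\infty\le R,\qquad |v(t)|\le\nu,\qquad \|\theta^\circ(t)-\theta^\circ(t-1)\|_\infty\le\mu .
\]
\end{assumption}

The case $\mu=0$ is that of a constant parameter. A trajectory $(\theta(j))_{0\le j\le t}$ \emph{explains} a record $(x(j),y(j))_{1\le j\le t}$ if it satisfies Assumption~\ref{ass:bounds} together with the residuals $y(j)-x(j)^\top\theta(j)$.

\subsection{Estimators with finite memory}

\begin{definition}\label{def:est}
An \emph{$M$-bit interval-valued estimator}, with $M\ge1$, is a system
\begin{equation}\label{eq:est}
s(t)=F_t\big(s(t-1),x(t),y(t)\big)\in\{0,1\}^M,\qquad \big(c(t),r(t)\big)=G_t\big(s(t)\big),
\end{equation}
with a fixed initial state and Borel maps $F_t$, that has the following property. For every record and every trajectory that explains it, $\theta(t)\in\mathscr I(c(t),r(t))$.
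\end{definition}

The maps may depend on time and may be arbitrarily expensive to evaluate. Memory is counted in bits because one exact real register could encode the whole record. Any finite-precision method that propagates guaranteed ellipsoids, zonotopes or polytopes is covered, by taking the interval hull of its output. Our lower bounds also cover randomized estimators that are valid for almost every value of a seed independent of the data, since one can condition on the seed.

As in \cite{BNB22}, the inclusion must hold whether or not the regressors are exciting. Excitation only affects the size of the intervals, which we assess in the following favorable situation.

\begin{assumption}\label{ass:gauss}
The regressors $x(t)$ are independent standard Gaussian vectors.
\end{assumption}

\paragraph{Problem}
Under Assumptions~\ref{ass:bounds} and~\ref{ass:gauss}, find how small $\E\,\bar r(t)$ can be for an $M$-bit interval-valued estimator.

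\smallskip
The point-valued benchmark is the normalized LMS, or Kaczmarz, recursion
\begin{equation}\label{eq:lms}
\hat\theta(t)=\hat\theta(t-1)+\frac{x(t)}{\|x(t)\|_2^2}\big(y(t)-x(t)^\top\hat\theta(t-1)\big),\qquad \hat\theta(0)=0 .
\end{equation}
Let $\mu=0$ and $n\ge4$, and fix the noise sequence. The new error is the sum of two orthogonal vectors: the projection of the old error onto $x(t)^\perp$, and $v(t)x(t)/\|x(t)\|_2^2$. Since $\E\|x(t)\|_2^{-2}=1/(n-2)$, it follows that
\[
\E\|\hat\theta(t)-\theta^\circ\|_2^2\le(1-1/n)^t\,nR^2+2\nu^2 .
\]
Clipping the entries to $[-R,R]$ and rounding them to multiples of $\varepsilon R/n^2$ adds at most $\varepsilon R$ to this bound on the root mean square error. Hence $O(n\ln(n/\varepsilon))$ bits and as many samples give a Euclidean error $O(\nu+\varepsilon R)$.

\subsection{Some preliminaries on random projections}

We use the concentration of measure on the sphere \cite{Led01}. If $f$ is $2$-Lipschitz and $u$ is uniform on the unit sphere of $\R^n$, then $\Pr(|f(u)-\E f(u)|>z)\le2e^{-c_0nz^2}$ for all $z>0$.

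\begin{lem}\label{lem:proj}
Let $H$ be a uniform subspace of $\R^n$ of dimension $d\ge1$, with $n\ge4$.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-2}$, all entries of $\Pi_H-\frac dn I_n$ have modulus at most $\kappa_n=C_0\sqrt{\ln n/n}$, where $C_0\ge1$.
\item[(b)] If $S$ is a fixed matrix with $0\preceq S\preceq\frac n4I_n$, then $\E\exp(\tr(S\Pi_H))\le\exp(\frac{2d}n\tr S)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a fixed unit vector $u$, the variable $u^\top\Pi_Hu$ has mean $d/n$ and has the law of a $2$-Lipschitz function of a uniform unit vector. Apply the concentration inequality to the $n^2$ vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$, $i<j$. A union bound and polarization give the claim.

(b) Realize $H$ as the range of a standard Gaussian $n\times d$ matrix $\Xi$. By rotation invariance, $\E[\Xi\Xi^\top\mid H]$ is a multiple of $\Pi_H$ with trace $nd$, so it equals $n\Pi_H$. Jensen's inequality gives
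\[
\E\exp(\tr(S\Pi_H))\le\E\exp\big(\tr(\Xi^\top S\Xi)/n\big)=\det(I_n-2S/n)^{-d/2}.
\]
We conclude with $-\ln(1-z)\le2z$ for $0\le z\le1/2$.
\end{proof}

From now on $n_0$ is large enough that $\lfloor n/32\rfloor\ge n/33$ and $\kappa_n\le1/200$ for all $n\ge n_0$.

\section{Records that a finite memory cannot distinguish}\label{sec:tool}

\subsection{A correction theorem for Gaussian matrices}

For a nonempty compact set $\cA\subset\R^{m\times n}$, a matrix $Z\in\R^{m\times n}$ and a subspace $H\subset\R^n$, let
\[
\rho_{\cA}(Z,H)=\min_{X\in\cA}\ \rank\big((X-Z)\Pi_H\big).
\]
This is the number of dimensions of $H$ that must be given up for some member of $\cA$ to agree exactly with $Z$ on the rest. The function $\rho_\cA$ is lower semicontinuous, because $\cA$ is compact and the rank is lower semicontinuous.

\begin{thm}\label{thm:correct}
Let $Z$ be a standard Gaussian $m\times n$ matrix and let $H$ be an independent uniform subspace of dimension $d$, with $1\le d\le n/16$. For every compact $\cA$ with $\gamma(\cA)>0$,
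\[
\E\,\rho_\cA(Z,H)\le\frac{64}{n}\,\ln\frac1{\gamma(\cA)} .
\]
\end{thm}

The idea is to steer a matrix Brownian motion into $\cA$ with a control that vanishes on $H$. The unconstrained optimal control is nearly independent of $H$, so deleting its component on $H$ should lose only a small part of its effect. This fails in directions where the control spends much energy. We exempt those directions from the constraint, and each of them accounts for an energy of order $n$.

\begin{proof}
Put $D=\ln(1/\gamma(\cA))$, and let $\cA_\epsilon$ be the closed $\epsilon$-neighborhood of $\cA$. By compactness and lower semicontinuity of the rank, $\rho_{\cA_\epsilon}$ increases to $\rho_\cA$ as $\epsilon$ decreases to $0$. It is therefore enough to prove the bound for $\rho_{\cA_\epsilon}$, with the same $D$.

\smallskip\noindent\emph{Step 1: the value function.}
Choose a smooth $\chi:\R^{m\times n}\to[0,1]$ that equals $0$ on $\cA$ and $1$ outside $\cA_\epsilon$. For $\lambda>0$ and $0\le\tau\le1$, set
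\[
\phi(\tau,X)=-\ln\E\exp\big(-\lambda\chi(X+\sqrt{1-\tau}\,Z)\big).
\]
This function is smooth with bounded derivatives, and $e^{-\phi}$ solves the backward heat equation. Hence
\begin{equation}\label{eq:hj}
\partial_\tau\phi+\tfrac12\Delta\phi=\tfrac12\|\nabla\phi\|_F^2,\qquad \phi(1,\cdot)=\lambda\chi,\qquad \phi(0,0)\le D .
\end{equation}
Under a reference probability $\mathbb Q$, let $(X_\tau)_{0\le\tau\le1}$ be a standard Brownian motion in $\R^{m\times n}$ and let $H$ be an independent uniform subspace of dimension $d$. We use the filtration generated by $H$ and $X$, so that $H$ is known at time $0$. Put
\[
N_\tau=\nabla\phi(\tau,X_\tau)\in\R^{m\times n},\qquad \cE=\int_0^1\|N_\tau\|_F^2\,d\tau .
\]

\smallskip\noindent\emph{Step 2: the exempted directions.}
We define symmetric $n\times n$ matrices $\Gamma_\tau$ and increasing subspaces $U_\tau\subset\R^n$, starting from $\Gamma_0=0$ and $U_0=\{0\}$. The matrix evolves by
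\[
\dot\Gamma_\tau=\Pi_{U_\tau^\perp}N_\tau^\top N_\tau\Pi_{U_\tau^\perp}.
\]
The subspace stays constant until the restriction of $\Gamma_\tau$ to $U_\tau^\perp$ acquires the eigenvalue $n/16$. At that moment the corresponding eigenspace is added to it. This happens at most $n$ times. Since $\dot\Gamma_\tau$ vanishes on $U_\tau$, the matrix $\Gamma_\tau$ acts on $U_\tau$ as multiplication by $n/16$, and it leaves $U_\tau^\perp$ invariant. Consequently
\begin{equation}\label{eq:gamma}
0\preceq\Gamma_1\preceq\frac n{16}I_n,\qquad \frac n{16}\dim U_1\le\tr\Gamma_1\le\cE .
\end{equation}
Both processes are adapted. They are functions of the path of $X$ alone and do not involve $H$.

\smallskip\noindent\emph{Step 3: the controlled process.}
Let $H_\tau=H\cap U_\tau^\perp$ and $u_\tau=-N_\tau(I_n-\Pi_{H_\tau})$. This control is bounded and progressively measurable, so
\[
\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int_0^1\langle u_\tau,dX_\tau\rangle-\frac12\int_0^1\|u_\tau\|_F^2\,d\tau\Big)
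\]
defines a probability. By Girsanov's theorem, $W_\tau=X_\tau-\int_0^\tau u_\sigma\,d\sigma$ is a Brownian motion under $\mathbb P$ in the same filtration. It is therefore independent of $H$, whose law is unchanged. So $(W_1,H)$ has under $\mathbb P$ the law of $(Z,H)$. The relative entropy satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\tfrac12\E_{\mathbb P}\int_0^1\|u_\tau\|_F^2\,d\tau\le\tfrac12\E_{\mathbb P}\cE .
\end{equation}
Every $u_\tau$ vanishes on $H_1$, because $H_1\subset H_\tau$. Thus $X_1$ and $W_1$ agree on $H_1$, which has codimension at most $\dim U_1$ in $H$. If $X_1\notin\cA_\epsilon$, then $\chi(X_1)=1$. In all cases \eqref{eq:gamma} gives
\begin{equation}\label{eq:rank}
\rho_{\cA_\epsilon}(W_1,H)\le\frac{16}n\cE+n\chi(X_1).
\end{equation}

\smallskip\noindent\emph{Step 4: the energy balance.}
We have $\langle N_\tau,u_\tau\rangle=-\|N_\tau\|_F^2+\|N_\tau\Pi_{H_\tau}\|_F^2$. It\^o's formula and \eqref{eq:hj} yield
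\[
\lambda\E_{\mathbb P}\chi(X_1)\le D-\tfrac12\E_{\mathbb P}\cE+\E_{\mathbb P}\int_0^1\|N_\tau\Pi_{H_\tau}\|_F^2\,d\tau .
\]
The identity $\Pi_{H_\tau}=\Pi_{U_\tau^\perp}\Pi_H\Pi_{H_\tau}$ shows that
\[
\|N_\tau\Pi_{H_\tau}\|_F^2\le\|N_\tau\Pi_{U_\tau^\perp}\Pi_H\|_F^2=\tr(\dot\Gamma_\tau\Pi_H).
\]
Therefore
\begin{equation}\label{eq:balance}
\lambda\E_{\mathbb P}\chi(X_1)+\tfrac12\E_{\mathbb P}\cE\le D+\E_{\mathbb P}\tr(\Gamma_1\Pi_H).
\end{equation}

\smallskip\noindent\emph{Step 5: the part of the control lost on $H$.}
Under $\mathbb Q$, the matrix $\Gamma_1$ is independent of $H$. By \eqref{eq:gamma}, Lemma~\ref{lem:proj}(b) applies conditionally on the path with $S=4\Gamma_1$. Since $d\le n/16$, we obtain $\E_{\mathbb Q}e^{\Phi}\le1$ for the bounded variable
\[
\Phi=4\tr(\Gamma_1\Pi_H)-\tfrac12\tr\Gamma_1 .
\]
The entropy inequality $\E_{\mathbb P}\Phi\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln\E_{\mathbb Q}e^\Phi$, combined with \eqref{eq:gamma} and \eqref{eq:kl}, gives
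\[
\E_{\mathbb P}\tr(\Gamma_1\Pi_H)\le\tfrac14\E_{\mathbb P}\cE .
\]
Inserting this in \eqref{eq:balance}, we find $\E_{\mathbb P}\cE\le4D$ and $\E_{\mathbb P}\chi(X_1)\le D/\lambda$. By \eqref{eq:rank},
\[
\E\,\rho_{\cA_\epsilon}(Z,H)\le\frac{64D}n+\frac{nD}\lambda .
\]
The left side does not depend on $\lambda$, and letting $\lambda\to\infty$ completes the proof.
\end{proof}

\subsection{Hidden coordinates}

Consider a machine $s(j)=f_j(s(j-1),x(j))\in\{0,1\}^M$ with Borel maps $f_j$ and a fixed initial state, driven by the regressors alone. Fix a time $t$ and a window length $L$ with $1\le L\le t$.

\begin{definition}\label{def:hidden}
An index $i\in\{1,\dots,n\}$ is \emph{hidden} if there are vectors $x'(t-L+1),\dots,x'(t)$ and $h$ in $\R^n$ such that:
\begin{enumerate}
\item[(a)] the vectors $x'(j)$ drive the machine from its actual state $s(t-L)$ to its actual state $s(t)$;
\item[(b)] $x'(j)^\top h=0$ for all $j$ in the window, and $h_i=\|h\|_\infty=1$.
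\end{enumerate}
\end{definition}

\begin{prop}\label{prop:hidden}
Under Assumption~\ref{ass:gauss} and for $n\ge n_0$, the expected number of indices that are not hidden is at most $C_1\frac Mn\lceil L/n\rceil$.
\end{prop}

\begin{proof}
Let $m=\lfloor n/32\rfloor$. Cut the window into $p=\lceil L/m\rceil\le33\lceil L/n\rceil$ blocks of $m$ samples, completing the last block with dummy samples that the machine ignores. The regressors of a block form the rows of an $m\times n$ matrix. Let $\sigma=(s_0,\dots,s_p)$ be the sequence of states at the block boundaries. It takes finitely many values and it determines the set of hidden indices.

Let $\mathcal B_j$ be the Borel set of matrices that drive the machine from $s_{j-1}$ to $s_j$ during block $j$. This block is independent of $s_{j-1}$, so $\gamma(\mathcal B_j)$ is the conditional probability of $s_j$ given $s_{j-1}$. Hence $\E\ln(1/\gamma(\mathcal B_j))$ is a conditional Shannon entropy, and it is at most $M\ln2$. For each $\sigma$ of positive probability, choose a compact $\cA_j\subset\mathcal B_j$ with $\gamma(\cA_j)\ge\frac34\gamma(\mathcal B_j)$. Then
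\begin{equation}\label{eq:entropy}
\E\ln\frac1{\gamma(\cA_j)}\le M\ln2+\ln\tfrac43\le M .
\end{equation}

Fix $\sigma$. Draw a single auxiliary pair $(Z,H)$ as in Theorem~\ref{thm:correct}, with $d=2m$, and use it for all the blocks. Let $X_j\in\cA_j$ attain $\rho_j=\rho_{\cA_j}(Z,H)$. The rows of $X_1,\dots,X_p$ satisfy Definition~\ref{def:hidden}(a). Define
\[
K_0=H\cap\ker Z,\qquad K=K_0\cap\ker X_1\cap\dots\cap\ker X_p .
\]
Almost surely $K_0$ has dimension $m$, and it is uniform by rotation invariance. On $K_0$ the matrix $X_j$ coincides with $(X_j-Z)\Pi_H$. Therefore
\begin{equation}\label{eq:codim}
\dim K_0-\dim K\le\rho_1+\dots+\rho_p .
\end{equation}

By Lemma~\ref{lem:proj}(a), outside an event of probability $n^{-2}$, the diagonal entries of $\Pi_{K_0}$ are at least $1/40$ and its other entries have modulus at most $1/200$. Assume that this holds. The matrix $Q=\Pi_{K_0}-\Pi_K$ is an orthogonal projection, so $|Q_{il}|\le\sqrt{Q_{ii}}$ for all $i$ and $l$. If $Q_{ii}\le10^{-4}$, then the $i$-th entry of $\Pi_Ke_i$ exceeds $0.024$, while its other entries have modulus at most $0.015$. A multiple of this vector satisfies Definition~\ref{def:hidden}(b), so $i$ is hidden. By \eqref{eq:codim}, at most $10^4\tr Q\le10^4\sum_j\rho_j$ indices are not hidden.

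The number of indices that are not hidden does not depend on $(Z,H)$. Averaging over this pair and applying Theorem~\ref{thm:correct}, we bound it by
\[
\frac{64\cdot10^4}n\sum_{j=1}^p\ln\frac1{\gamma(\cA_j)}+\frac1n .
\]
The result follows by averaging over $\sigma$ and using \eqref{eq:entropy}.
\end{proof}

A first consequence concerns the online verification of excitation.

\begin{cor}\label{cor:rank}
Let $n\ge n_0$. Suppose that an $M$-bit machine never accepts $t$ regressors that fail to span $\R^n$, and that it accepts $t$ independent standard Gaussian regressors with probability at least $1/2$. Then $Mt\ge n^3/(4C_1)$.
\end{cor}

\begin{proof}
Clearly $t\ge n$. Take $L=t$. No index is hidden when the machine accepts, so Proposition~\ref{prop:hidden} gives $n/2\le2C_1Mt/n^2$.
\end{proof}

\section{Optimal interval-valued estimation}\label{sec:main}

\subsection{A lower bound for every estimator}

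\begin{thm}\label{thm:lower}
Let Assumptions~\ref{ass:bounds} and~\ref{ass:gauss} hold with $\mu=0$, any $\nu\ge0$, and $n\ge n_0$. Fix a parameter with $\|\theta^\circ\|_\infty\le R/2$ and any admissible noise sequence. Then every $M$-bit interval-valued estimator satisfies, for all $t\ge1$,
\[
\E\,\#\{i:\ r_i(t)<R/2\}\le C_1\frac Mn\Big\lceil\frac tn\Big\rceil .
\]
\end{thm}

\begin{proof}
Substituting $y(j)=x(j)^\top\theta^\circ+v(j)$ in \eqref{eq:est} gives a machine driven by the regressors. Apply Proposition~\ref{prop:hidden} with $L=t$. Let $i$ be hidden, with vectors $x'(j)$ and $h$. The record $(x'(j),\,x'(j)^\top\theta^\circ+v(j))_{j\le t}$ leads to the actual state $s(t)$, and hence to the actual interval. Both constant trajectories $\theta^\circ\pm\frac R2h$ explain this record. Their $i$-th entries differ by $R$, so $r_i(t)\ge R/2$.
\end{proof}

Suppose, for example, that the state consists of $q$ past intervals stored in words of $w$ bits, as the problem statement of \cite{BNB22} suggests. Then $M=2nqw$, and at most $O(qw)$ parameters are resolved per $n$ samples on average. No choice of reference identifier can change this.

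\begin{rem}\label{rem:cov}
A similar bound holds for independent centered Gaussian regressors with any covariance $\Sigma$. Write $x(j)=\Sigma^{1/2}g(j)$ and run the proof of Proposition~\ref{prop:hidden} on the standard vectors $g(j)$, up to \eqref{eq:codim}. The subspace $K'=\{h:\Sigma^{1/2}h\in K\}$ is orthogonal to the substituted regressors and has dimension at least $\dim K$. A vertex of $K'\cap[-1,1]^n$ has at least $\dim K'$ entries equal to $\pm1$. The expected number of radii that are at least $R/2$ is therefore at least $n/33-C\frac Mn\lceil t/n\rceil$.
\end{rem}

\subsection{Derivation of a matching estimator}

Theorem~\ref{thm:lower} suggests treating about $M/n$ parameters at a time, and spending about $n$ samples on each group. We carry this out for general $\mu\ge0$, so that the result also serves in Section~\ref{sec:ltv}.

Choose $k\in\{1,\dots,n\}$ and $\varepsilon\in(0,1]$, and set
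\begin{equation}\label{eq:design}
\ell=\ln\frac n\varepsilon,\qquad L_0=\lceil2n\ell\rceil,\qquad T=L_0\Big\lceil\frac nk\Big\rceil,\qquad \eta=\Big\lceil\frac{nL_0}\varepsilon\Big\rceil^{-1}.
\end{equation}
Partition the indices into $\lceil n/k\rceil$ groups of size at most $k$. Time is divided into epochs of $L_0$ samples, which are assigned to the groups cyclically. For each index $i$ of the current group, the estimator keeps a triple $(w,z,b)\in\R^n\times\R\times\R$. Its purpose is to certify that
\begin{equation}\label{eq:cert}
\big|(e_i-w)^\top\theta(t)-z\big|\le b
\end{equation}
for every trajectory that explains the record. The triple starts each epoch at $(e_i,0,0)$. On reading $(x,y)$, the estimator computes $a=x^\top w/\|x\|_2^2$, with $a=0$ if $x=0$, and updates
\begin{equation}\label{eq:update}
\begin{aligned}
w^+&=w-ax,\\
z^+&=z+ay,\\
b^+&=b+\mu\|e_i-w\|_1+\nu|a|+(n+1)\eta R .
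\end{aligned}
\end{equation}
The entries of $w^+$ are then rounded toward zero to multiples of $\eta$. The number $z^+$ is rounded toward zero, and $b^+$ upward, to multiples of $\eta R$. The triple is abandoned for the rest of the epoch if $b>R$ or $|z|>(n+2)R$.

At the end $t_i$ of the epoch, the center $z$ and the radius $\beta=b+R\|w\|_1$ are stored for the index $i$. An abandoned triple gives center $0$ and radius $\beta=R$. Until the next such update, the output for this index is
\begin{equation}\label{eq:output}
\big[z-\beta-\mu(t-t_i),\ z+\beta+\mu(t-t_i)\big]\cap[-R,R].
\end{equation}
Before the first update the output is $[-R,R]$. The same output is used if \eqref{eq:output} is empty.

\begin{thm}\label{thm:upper}
Let $n\ge4$. The above system is an interval-valued estimator with at most $C_2kn\ell$ bits, and it performs $O(kn)$ arithmetic and rounding operations per sample. Under Assumptions~\ref{ass:bounds} and~\ref{ass:gauss}, for every index $i$ and every $t\ge T$,
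\begin{equation}\label{eq:upper}
\E\,r_i(t)\le3\nu+2\mu\big(n^{3/2}+T\big)+2\varepsilon R,\qquad\text{where}\quad T\le\frac{6n^2\ell}k .
\end{equation}
The bound remains true if the noise and the parameter trajectory are chosen with knowledge of all the regressors.
\end{thm}

\begin{proof}
\emph{Validity.} Inequality \eqref{eq:cert} is trivial at the start of an epoch. Replacing $\theta(t-1)$ by $\theta(t)$ changes its left side by at most $\mu\|e_i-w\|_1$. Adding $a(x^\top\theta(t)-y)$ changes it by at most $\nu|a|$, and produces $(e_i-w^+)^\top\theta(t)-z^+$. The roundings of $w^+$ and $z^+$ change it by at most $n\eta R$ and $\eta R$. Thus \eqref{eq:update} preserves \eqref{eq:cert}. Since $|w^\top\theta(t_i)|\le R\|w\|_1$, the interval \eqref{eq:output} contains $\theta_i(t)$.

\smallskip\noindent\emph{Complexity.} Neither the projection nor the rounding increases $\|w\|_2$, so $\|w\|_2\le1$. The state consists of $O(kn)$ numbers, each of which takes $O(n/\eta)$ values, and $\ln(n/\eta)=O(\ell)$. The operation count is clear from \eqref{eq:update}.

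\smallskip\noindent\emph{Size.} On a record that has an explanation, \eqref{eq:cert} shows that $b\le R$ implies $|z|\le(2+\sqrt n)R$. A triple is therefore abandoned only when $b>R$. Let $w_j$, $a_j$ and $b_j$ be the values after $j$ samples of the epoch, computed without abandonment. They depend only on the regressors. Since $b_j$ is nondecreasing, in all cases
\begin{equation}\label{eq:pathwise}
r_i(t)\le b_{L_0}+R\|w_{L_0}\|_1+\mu T .
\end{equation}
Each regressor is independent of the current $w$. Rotation invariance and $\E\|x\|_2^{-2}=1/(n-2)$ give
\[
\E\|w_j\|_2^2\le\Big(1-\frac1n\Big)^j,\qquad \E\,a_{j+1}^2=\frac{\E\|w_j\|_2^2}{n(n-2)} .
\]
As $\sum_{j\ge0}(1-1/n)^{j/2}\le2n$, we deduce that
\[
\sum_{j=1}^{L_0}\E|a_j|\le\frac{2n}{\sqrt{n(n-2)}}\le3,\qquad
\sum_{j=0}^{L_0-1}\E\|e_i-w_j\|_1\le L_0+2n^{3/2}.
\]
The rounding terms add at most $L_0(n+2)\eta R\le\frac32\varepsilon R$ to $b_{L_0}$. Finally, $\E\|w_{L_0}\|_1\le\sqrt n\,e^{-L_0/(2n)}\le\varepsilon/2$. Inserting these bounds in \eqref{eq:pathwise} and using $L_0\le T$ proves \eqref{eq:upper}. The bound on $T$ follows from $L_0\le3n\ell$ and $\lceil n/k\rceil\le2n/k$.
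\end{proof}

\begin{rem}
The construction fits the framework of \cite{BNB22}. Ignore drift and rounding, number the samples of an epoch from $1$, and put $q(j)=x(j)/\|x(j)\|_2^2$ and $A(j)=I_n-q(j)x(j)^\top$. Then
\[
w_j^\top=e_i^\top A(1)\cdots A(j),\qquad a_j=e_i^\top A(1)\cdots A(j-1)\,q(j).
\]
So $z$ is the $i$-th entry of the estimate \eqref{eq:lms} computed on the epoch \emph{in reverse order}, and $\beta$ is the tight convolution radius of \cite{BNB22} for that reference identifier. In forward order this radius has no simple recursion in general. In reverse order each of its entries has an exact one, of dimension $O(n)$.
\end{rem}

\subsection{The trade-off between memory and settling time}

For $\mu=0$, let $T^\star(M)$ be the least $t$ at which some $M$-bit interval-valued estimator achieves $\E\,\bar r(t)\le R/4$, under Assumption~\ref{ass:gauss}, for every admissible parameter and noise sequence.

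\begin{cor}\label{cor:time}
Let $n\ge n_0$, $\nu\le R/24$ and $Cn\ln n\le M\le cn^2$. Then
\[
c\,\frac{n^3}M\le T^\star(M)\le C\,\frac{n^3\ln^2n}M .
\]
\end{cor}

\begin{proof}
Suppose that $\E\,\bar r(t)\le R/4$ when $\theta^\circ=0$. By Markov's inequality, the expected number of radii below $R/2$ is at least $n/2$. Theorem~\ref{thm:lower} gives $\lceil t/n\rceil\ge n^2/(2C_1M)$. The right side is at least $2$ when $M\le n^2/(4C_1)$, and then $t\ge n^3/(4C_1M)$. For the upper bound, apply Theorem~\ref{thm:upper} with $\varepsilon=1/16$ and $k=\lfloor M/(C_2n\ell)\rfloor$.
\end{proof}

If $0<\nu\le R$, the choice $\varepsilon=\nu/R$ in Theorem~\ref{thm:upper} brings the expected radii down to $5\nu$. Up to logarithms, reaching the noise level thus costs no more than the first reduction of the prior box.

\section{Application to a time-varying system}\label{sec:ltv}

When the parameter drifts, each interval has to be renewed continually, and the delay found above becomes a loss of tightness at all times. Under Assumption~\ref{ass:gauss}, define the optimal steady-state radius
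\[
\mathcal R(M)=\inf\ \limsup_{t\to\infty}\ \sup_{\theta^\circ,\,v}\ \E\,\bar r(t).
\]
The infimum is over all $M$-bit interval-valued estimators, and the supremum is over the sequences allowed by Assumption~\ref{ass:bounds}.

\begin{thm}\label{thm:track}
Let $n\ge n_0$, $\nu\ge0$ and $0<\mu\le R$. Put $\ell=\ln(nR/\mu)$ and
\[
\Psi=\min\Big\{R,\ \nu+\mu n^{3/2}+\frac{\mu n^3}M\Big\}.
\]
If $M\ge C_2n\ell$, then
\[
\frac c{\sqrt\ell}\,\Psi\le\mathcal R(M)\le C\ell^2\,\Psi .
\]
The lower bound holds for every $M\ge1$, and it holds already for the system with $\theta^\circ\equiv0$ and $v\equiv0$.
\end{thm}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with $\varepsilon=\mu/R$ and $k=\min\{n,\lfloor M/(C_2n\ell)\rfloor\}$. Then $T\le C(n\ell+n^3\ell^2/M)$, and the radii never exceed $R$.

For the lower bound, take $\theta^\circ\equiv0$ and $v\equiv0$, so that $y\equiv0$. Let $t$ be larger than each of the windows used below. If a trajectory explains a record with zero outputs, so does its opposite. Hence $r_i(t)\ge|\theta_i(t)|$ whenever $\theta$ explains such a record that leads to the state $s(t)$. We treat the three terms of $\Psi$ separately. Each trajectory that we construct is zero before its window.

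\smallskip\noindent\emph{The memory term.}
Suppose that $M\le n^2/(2C_1)$. Take a window of length $L=n\lfloor n^2/(2C_1M)\rfloor$, so that $L\ge n^3/(4C_1M)$. By Proposition~\ref{prop:hidden}, the expected number of hidden indices is at least $n/2$. For a hidden index $i$, substitute the vectors $x'(j)$ for the regressors of the window. The new record leads to $s(t)$, and it is explained by
\[
\theta(j)=\min\{R,\ \mu(j-t+L)\}\,h,\qquad t-L\le j\le t .
\]
It follows that
\begin{equation}\label{eq:t1}
\E\,\bar r(t)\ge c\min\{R,\ \mu n^3/M\}.
\end{equation}
If instead $M>n^2/(2C_1)$, then $\mu n^3/M\le2C_1\mu n$, and this term is dominated by the next one.

\smallskip\noindent\emph{The drift term.}
Take a window of $p=\lceil\sqrt n\rceil$ blocks of $m'=\lfloor n/4\rfloor$ samples. Let $K_j$ be the orthogonal complement of the regressors in blocks $j$ and $j+1$, using only block $p$ when $j=p$. Each $K_j$ is uniform and has dimension at least $n/2$. With probability at least $1-pn^{-2}\ge1/2$, all the $K_j$ satisfy the conclusion of Lemma~\ref{lem:proj}(a). In that case, for any $i$, the vector $\xi_j=\Pi_{K_j}e_i/(\Pi_{K_j})_{ii}$ has $i$-th entry $1$, and its other entries have modulus at most $3\kappa_n\le1$. Set
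\[
\alpha=\min\Big\{R,\ \frac{\mu m'}{6\kappa_n}\Big\},\qquad h_0=0,\qquad h_j=\frac jp\,\alpha\,\xi_j .
\]
During block $j$, let $\theta$ move linearly from $h_{j-1}$ to $h_j$. Both vectors are orthogonal to the regressors of this block. Moreover $\|h_j\|_\infty\le R$ and
\[
\|h_j-h_{j-1}\|_\infty\le\alpha\max\{1/p,\ 6\kappa_n\}=6\alpha\kappa_n\le\mu m'.
\]
This trajectory explains the actual record, and $\theta_i(t)=\alpha$. Hence
\begin{equation}\label{eq:t2}
\E\,\bar r(t)\ge c\min\big\{R,\ \mu n^{3/2}/\sqrt{\ln n}\big\}.
\end{equation}

\smallskip\noindent\emph{The noise term.}
Take a window of length $L=\lceil R/\mu\rceil$. With probability at least $1/2$, all entries of its regressors have modulus at most $g=\sqrt{2\ln(4nL)}\le C\sqrt\ell$. In that case, for any $i$, the trajectory that moves linearly from $0$ to $\min\{R,\nu/g\}\,e_i$ over the window explains the actual record. Hence
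\begin{equation}\label{eq:t3}
\E\,\bar r(t)\ge c\min\big\{R,\ \nu/\sqrt\ell\big\}.
\end{equation}
Since $\ell\ge\ln n$, the bounds \eqref{eq:t1}--\eqref{eq:t3} together give $\E\,\bar r(t)\ge c\Psi/\sqrt\ell$.
\end{proof}

Ignore logarithms, and suppose that the noise is negligible and the prior bound inactive. The optimal radius is then $\mu n^2$ with the memory of LMS. It decreases in inverse proportion to $M$ until $M=n^{3/2}$, where it reaches $\mu n^{3/2}$. Further memory brings no gain, because \eqref{eq:t2} and \eqref{eq:t3} do not use the memory bound.

\section{Conclusion}\label{sec:conclusion}

For white Gaussian regressors, we have characterized up to logarithms the memory that guaranteed interval-valued estimation requires. With constant parameters, small noise and memory between nearly linear and quadratic, the product of memory and settling time is of order $n^3$. A guarantee therefore cannot be attached to an LMS-type identifier without a polynomial loss in memory or in time. With drifting parameters, the same obstruction determines the best attainable radius. An estimator that certifies a few parameters at a time is nearly optimal in both cases.

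The results have three limitations. The upper and lower bounds differ by logarithmic factors, and the constants are far from sharp. The lower bounds use independent Gaussian regressors and do not apply to shift-structured ones, for which a window of $2n$ samples fits in $O(n)$ words. Finally, they concern intervals that are never wrong. How the trade-off changes when a small probability of failure is allowed on each record is left open.

\begin{thebibliography}{99}\small

\bibitem{BNB22} L.~Bako, S.~Ndiaye and E.~Blanco. An interval-valued recursive estimation framework for linearly parameterized systems. arXiv preprint, June 2022.

\bibitem{BD98} M.~Bou\'e and P.~Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Annals of Probability}, 26:1641--1659, 1998.

\bibitem{CW09} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{ACM Symposium on Theory of Computing}, 2009.

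\bibitem{DKS19} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.03498.

\bibitem{FH82} E.~Fogel and Y.~F. Huang. On the value of information in system identification: bounded noise case. \emph{Automatica}, 18:229--238, 1982.

\bibitem{Fol85} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer, 1985.

\bibitem{Gut94} P.-O. Gutman. On-line parameter interval estimation using recursive least squares. \emph{International Journal of Adaptive Control and Signal Processing}, 8:61--72, 1994.

\bibitem{Kra69} R.~Krawczyk. Newton-Algorithmen zur Bestimmung von Nullstellen mit Fehlerschranken. \emph{Computing}, 4:187--201, 1969.

\bibitem{KN97} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

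\bibitem{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{Leh13} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 49:885--899, 2013.

\bibitem{LM15} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 44:1573--1582, 2015.

\bibitem{MV91} M.~Milanese and A.~Vicino. Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. \emph{Automatica}, 27:997--1009, 1991.

\bibitem{OAI26} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{Raz19} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{Journal of the ACM}, 66(1), 2019.

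\bibitem{SSV19} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. In \emph{ACM Symposium on Theory of Computing}, 2019. arXiv:1904.08544.

\bibitem{SV09} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{Journal of Fourier Analysis and Applications}, 15:262--278, 2009.

\bibitem{VZ96} A.~Vicino and G.~Zappa. Sequential approximation of feasible parameter sets for identification with set membership uncertainty. \emph{IEEE Transactions on Automatic Control}, 41:774--785, 1996.

\end{thebibliography}

\end{document}
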